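\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dw}{\dim_{\mathrm w}}
\newcommand{\dz}{\dim_{01}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{How to Realize a Graph on Few Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
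An embedding $f:V\to\{0,1\}^d$, non-negative weights $w\in\RR^d$ and a threshold $\theta>0$ \emph{realize} a graph $G=(V,E)$ if, for distinct vertices $u$ and $v$,
\[
(u,v)\in E\qquad\text{if and only if}\qquad \sum_i w_i\,(f(u)_i-f(v)_i)^2<\theta\,.
\]
Quader and Russell showed that a random graph on $n$ vertices needs $d=\Omega(n^2)$ when $f$ is fixed in advance. We ask how many coordinates are needed when $f$ may depend on $G$.

We prove that every graph can be realized with $d<6n$, which is optimal up to a constant factor. Next we allow only zero-one weights, so that the distance is the Hamming distance. We show that $d=O(n\log n)$ suffices for every graph, and that for all large $n$ some graphs require $d=\Omega(n\sqrt{\log n})$. Thus the Hamming cube needs a superlinear dimension, although Euclidean space and the weighted cube do not. The same two bounds hold for representing graphs by sets, with adjacency decided by a threshold on the intersection size. A factor of $\sqrt{\log n}$ between them remains open.
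\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ objects are described by binary features, and that a graph $G=(V,E)$ records which pairs of objects are related. The features ``explain'' $G$ if they can be weighted so that the related pairs are exactly the close pairs. In symbols, for an embedding $f:V\to\{0,1\}^d$ we want weights $w_i\ge0$ and a threshold $\theta>0$ such that, for all $u\ne v$,
\begin{equation}\label{eq:realize}
(u,v)\in E\quad\text{if and only if}\quad D(u,v):=\sum_{i=1}^d w_i(f(u)_i-f(v)_i)^2<\theta\,.
\end{equation}

\paragraph{Realization on random points.}
Quader and Russell \cite{QR18} studied (\ref{eq:realize}) for a uniformly random $f$. Their algorithms use zero-one weights, and they give the bound $d=O(na^2\log n)$ for graphs of arboricity $a$. They also state that a random graph needs $d\ge\binom n2/6$ under an arbitrary embedding. Their proof of this bound fixes the embedding before the graph is drawn.

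\paragraph{The motivation behind this work.}
The study that prompted \cite{QR18} selects a few genes out of many thousands, and tries to keep the number of non-zero weights small \cite{GJP15}. Such a selection depends on the graph. Indeed, once $d$ is large enough, a random $f$ contains every possible coordinate many times over. Selecting coordinates is then the same as designing the embedding, and a lower bound for a fixed $f$ says nothing about how few of them are enough.

\begin{problem}[Graph Realization on Few Coordinates]\label{prob:main}
Let $\dw(G)$ be the least $d$ for which (\ref{eq:realize}) holds for some $f$, $w$ and $\theta$. Let $\dz(G)$ be the least such $d$ when the weights must lie in $\{0,1\}$. How large can these numbers be for a graph on $n$ vertices?
\end{problem}

Spending a coordinate on each edge leads to quadratic upper bounds, and counting gives a linear lower bound. Which of the two is closer to the truth? Do weights help? Are there graphs that are harder than counting predicts?

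\subsection{Our Contributions}

We determine the answer up to a constant factor for arbitrary weights, and up to a factor $O(\sqrt{\log n})$ for zero-one weights. In all three theorems the embedding may depend on the graph.

\begin{theorem}[Arbitrary weights, see Theorem~\ref{thm:weighted}]\label{thm:i1}
Every graph on $n\ge2$ vertices has $\dw(G)<6n$. Almost every graph has $\dw(G)\ge(1/2-o(1))n$.
\end{theorem}

\begin{theorem}[Zero-one weights, see Theorem~\ref{thm:unweighted}]\label{thm:i2}
Every graph on $n\ge2$ vertices has $\dz(G)=O(n\log n)$. The embedding can be chosen so that all edges have Hamming length $d/2-2$ and all non-edges have Hamming length $d/2$.
\end{theorem}

\begin{theorem}[Hard instances, see Theorem~\ref{thm:hard}]\label{thm:i3}
For all large $n$, some graph on $n$ vertices has $\dz(G)=\Omega(n\sqrt{\log n})$.
\end{theorem}

By Theorem~\ref{thm:i1}, the quadratic bound of \cite{QR18} is false if the embedding is chosen after the graph. Rescaling the coordinates also shows that every graph is a threshold graph of distances in $\ell_p^{6n}$ for each $1\le p<\infty$, including $p=1$. Theorems~\ref{thm:i1} and~\ref{thm:i3} together show that weights can save an unbounded factor. In particular, $O(n)$ bits per vertex are enough to encode any graph, but not if adjacency must be decoded by thresholding a Hamming distance.

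\paragraph{An application.}
A \emph{$p$-intersection representation} assigns a set $A_v$ to each vertex so that $(u,v)\in E$ exactly when $|A_u\cap A_v|\ge p$. Following Eaton and R\"odl \cite{ER96}, let $\vartheta(G)$ be the least size of the ground set, minimized over $p$. Our results give, for large $n$,
\[
c\,n\sqrt{\log n}\ \le\ \max_{|V|=n}\vartheta(G)\ \le\ C\,n\log n\,.
\]
For the upper bound, take $A_v=\{(i,f(v)_i):i\in[d]\}$ in Theorem~\ref{thm:i2}. The lower bound is part of Theorem~\ref{thm:hard}.

\subsection{Realizing Graphs with Weights}
If negative weights were allowed, we could handle the vertices one at a time on rapidly decreasing scales. It turns out that the only coordinates needing a negative weight are the indicators of the prefixes $\{0,\dots,v\}$, and these do not depend on the graph. Simulating one negative weight by a Hadamard matrix costs about $n$ coordinates. We show that $O(n)$ coordinates simulate all of them at once.

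\subsection{Realizing Graphs without Weights}
Without weights there is only one scale, and every vertex must meet all its constraints together. We choose each new row uniformly among the $\pm1$ solutions of a linear system. Fourier analysis shows that solutions exist if the earlier rows are pseudorandom. The difficulty is that those rows were themselves conditioned on very unlikely events. We close the induction by showing that a random solution is still sub-Gaussian, and that this alone preserves the pseudorandomness.

\subsection{An Impossibility Result via Entropy}
An induced complete bipartite graph forces its vertices to have nearly equal inner products. Our hard instance joins two such graphs by random edges, so its rows must satisfy very precise constraints while carrying $\Omega(n^2)$ bits. We choose a distribution on representations by maximizing a penalized entropy. At the maximum, the rows share little information on average and each row is ``regular.'' However, the inner product of two independent regular rows with overlapping covariances is spread out. Each such pair must therefore share $\Omega(\log n)$ bits, and we obtain $d^2/\log d=\Omega(n^2)$.

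\subsection{Related Problems}

\paragraph{Sphericity.}
With real coordinates, the least Euclidean dimension is the \emph{sphericity} of $G$. It is less than $n$ \cite{Mae84}, and it is linear for almost all graphs \cite{RRS89} and for balanced complete bipartite graphs; see \cite{BL05}. The rigidity of complete bipartite graphs that we use is familiar from this literature. Frankl and Maehara \cite{FM88} proved the bound $O(\Delta^2\log n)$ for maximum degree $\Delta$.

\paragraph{Set representations.}
For $p=1$, a ground set of size $n^2/4$ always suffices \cite{EGP66}. Chung and West \cite{CW94} related $p$-intersection representations of complete bipartite graphs to designs, and \cite{ER96} bounds $\vartheta(G)$ in terms of degree and density. Hamming representations appear in \cite{vdZ19}, while \cite{FK17,AJS24} minimize the threshold instead of the dimension. As far as we know, neither a near-linear upper bound for all graphs nor a superlinear lower bound was available for $\dz$ or $\vartheta$.

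\paragraph{Other areas.}
Our Fourier argument follows work on designs \cite{KLP17} and on the discrepancy of random matrices \cite{HR19,Pot18}. The Fourier estimates for partial Hadamard matrices in \cite{dLL10,Dav26} treat all rows at once. They give asymptotic counts, but need at least cubically many columns. Ferber, Jain and Zhao \cite{FJZ18} used anti-concentration to bound the number of Hadamard matrices.

Our penalized entropy is inspired by correlation rounding \cite{RT12} and its Gaussian version \cite{Eld20}. The passage from a data processing inequality to a functional inequality goes back to \cite{AG76}. Inner products of independent vectors are studied in \cite{RY22} for large subsets of the cube, and in \cite{JLV20} for log-concave vectors.

\subsection{Organization}
Section~\ref{sec:defs} fixes notation. Sections~\ref{sec:weighted} and~\ref{sec:unweighted} give the two realization algorithms, and Section~\ref{sec:hard} treats the hard instances. The longer proofs of lemmas are in the Appendix.

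\section{Definitions}\label{sec:defs}

Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. The covariance matrix of a random vector $x$ is $\Sigma_x$. Unspecified constants are absolute.

\begin{definition}[Cuts and cliques]
For $S\subseteq V$, define two functions on pairs of distinct vertices:
\[
\delta_S(u,v):=|1_S(u)-1_S(v)|\,,\qquad q_S(u,v):=1_S(u)1_S(v)\,.
\]
Let $\mathcal L$ be the space of functions of the form $(u,v)\mapsto\varphi(u)+\varphi(v)$, and write $\equiv$ for equality modulo $\mathcal L$.
\end{definition}

A coordinate equal to $1_S$ with weight $w$ adds $w\delta_S$ to $D$. Note that $\delta_S\equiv-2q_S$, that $q_V\equiv0$, and that $q_S=0$ if $|S|\le1$.

\begin{definition}[Ternary representation]
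A \emph{ternary representation} of $G$ in dimension $d$ consists of vectors $x_v\in\{0,\pm1\}^d$ and a threshold $t$ such that, for $u\neq v$, we have $(u,v)\in E$ exactly when $\ip{x_u}{x_v}\ge t$.
\end{definition}

A realization with zero-one weights gives a ternary representation with entries $\pm1$, and a $p$-intersection representation gives one with entries $0,1$.

\begin{definition}[Regular vector]\label{def:regular}
A finitely supported random vector $x\in\RR^d$ is \emph{$K$-regular} if
\[
2\,I(W;\,x+\sqrt K g)\le I(W;x)
\]
for every finite-valued $W$ jointly distributed with $x$. Here $g$ is a standard Gaussian vector independent of $(x,W)$.
\end{definition}

We use two classical facts.

\begin{fact}[Brascamp--Lieb \cite{BL76}]\label{fact:bl}
Let $\xi$ have an even density proportional to $e^{-U}$ on a convex body, where $\nabla^2U\succeq\kappa I$ for some $\kappa>0$. Then $\E\ip a\xi^2\le\|a\|^2/\kappa$ for every $a$. The variance bound also holds for all exponential tilts of $\xi$, and hence $\E e^{\ip a\xi}\le e^{\|a\|^2/2\kappa}$.
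\end{fact}

\begin{fact}[Esseen \cite{Ess66}]\label{fact:esseen}
For a real random variable $Y$ and $s_0>0$,
\[
\sup_t\Pr[\,|Y-t|\le1/s_0\,]\le\frac{C}{s_0}\int_{-s_0}^{s_0}|\E e^{isY}|\,ds\,.
\]
\end{fact}

\section{Realizing a Graph with Weights}\label{sec:weighted}

Let $V=\{0,\dots,n-1\}$, and let $N$ be the least power of two with $N\ge n$. Write $P_v:=\{0,\dots,v-1\}$. A \emph{block of level $j$} is a set $V\cap[i2^j,(i+1)2^j)$, where $2^j\le N$. Let $\mathcal F$ consist of the following sets.
\begin{enumerate}
\item For $0<a<N$, the Walsh set $W_a$ of those $u\in V$ whose binary expansion has an odd number of ones in common with that of $a$.
\item Every block with at least two elements.
\item For $0<v<n$, the set $T_v:=P_{v-2^j}\cup(V\cap[v,v+2^j))$, where $2^j$ is the largest power of two dividing $v$.
\end{enumerate}
The blocks form a laminar family, so there are at most $n-1$ sets of the second kind. Hence $|\mathcal F|<4n$. Let $\mathcal C$ be the convex cone generated by $\mathcal L$ and the functions $q_S$, $S\in\mathcal F$.

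\subsection{Step One: Simulating Negative Weights}

\begin{claim}[Negative blocks]\label{claim:block}
For every block $B$ we have $-q_B\in\mathcal C$.
\end{claim}

\begin{proof}
Let $\chi_a:=1-2\cdot1_{W_a}$, with $\chi_0:=1$. Then $\chi_a(u)\chi_a(v)\equiv4q_{W_a}$. For $u\ne v$, the sum of $\chi_a(u)\chi_a(v)$ over $0\le a<N$ is zero. The sum over the multiples $a$ of $2^j$ is $N2^{-j}$ if $u$ and $v$ share a block of level $j$, and zero otherwise. Therefore
\[
4\sum_{2^j\nmid a}q_{W_a}\equiv-N2^{-j}\sum_{B'\text{ of level }j}q_{B'}\,.
\]
Take $j$ to be the level of $B$, and add back the blocks $B'\ne B$.
\end{proof}

\begin{claim}[Negative prefixes]\label{claim:prefix}
For $0\le v\le n$ we have $-q_{P_v}\in\mathcal C$.
\end{claim}

\begin{proof}
The cases $v=0$ and $v=n$ are immediate. Otherwise let $2^j$ be the largest power of two dividing $v$; we use downward induction on $j$. Put $P:=P_{v-2^j}$, $B':=V\cap[v-2^j,v)$ and $B'':=V\cap[v,v+2^j)$. Then $B'$, $B''$ and $B:=B'\cup B''$ are blocks. Since $P,B',B''$ are disjoint, checking each type of pair gives
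\[
q_{P\cup B'}+q_{P\cup B''}+q_B=q_{P\cup B}+q_P+q_{B'}+q_{B''}\,.
\]
Here $P\cup B'=P_v$ and $P\cup B''=T_v$, so
\[
-q_{P_v}=q_{T_v}+q_B-q_{B'}-q_{B''}-q_P-q_{P\cup B}\,.
\]
The first four terms lie in $\mathcal C$ by definition and by Claim~\ref{claim:block}. The sets $P$ and $P\cup B$ are prefixes whose lengths equal $n$ or are multiples of $2^{j+1}$. The last two terms therefore lie in $\mathcal C$ by induction.
\end{proof}

\subsection{Step Two: Encoding the Graph}

Let $S_v:=\{v\}\cup\{u<v:(u,v)\in E\}$, and define
\[
M:=\sum_{v=1}^{n-1}2^{-v}\,\bigl(2q_{S_v}-q_{P_{v+1}}\bigr)\,.
\]

\begin{claim}\label{claim:sign}
$M$ is positive on the edges of $G$ and negative on its non-edges.
\end{claim}

\begin{proof}
Fix $u<v$. The terms of index less than $v$ vanish at $(u,v)$. The term of index $v$ is $2^{-v}$ on an edge and $-2^{-v}$ on a non-edge. Each term of index $v'>v$ is $\pm2^{-v'}$, and these add up to less than $2^{-v}$ in absolute value.
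\end{proof}

\begin{algorithm}[h]
\caption{RealizeWeighted$(G)$}\label{alg:weighted}
\begin{algorithmic}
\State Using Claim~\ref{claim:prefix}, write $M\equiv\sum_S w_Sq_S$ with $w_S\ge0$, where $S$ ranges over $\mathcal F$ and $S_1,\dots,S_{n-1}$
\State Find $\varphi$ such that $\sum_Sw_S\delta_S(u,v)=-2M(u,v)+\varphi(u)+\varphi(v)$
\State Pick $\theta>\max(0,2\max_v\varphi(v))$
\State Output the coordinates $1_S$ with weights $w_S$, and the coordinates $1_{\{v\}}$ with weights $\theta/2-\varphi(v)$
\end{algorithmic}
\end{algorithm}

\subsection{Main Theorem}

\begin{theorem}[Realizing a graph with weights]\label{thm:weighted}
Algorithm~\ref{alg:weighted} realizes every graph on $n\ge2$ vertices with fewer than $6n$ coordinates. For every fixed $\varepsilon>0$, the fraction of graphs on $n$ vertices with $\dw(G)\le(1/2-\varepsilon)n$ tends to zero.
\end{theorem}

\begin{proof}
The algorithm uses fewer than $4n+n+n$ coordinates, and its distance is $D=\theta-2M$. Claim~\ref{claim:sign} gives (\ref{eq:realize}).

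For the lower bound, fix $f$. Each graph realized on $f$ is cut out by a halfspace from $\binom n2$ fixed points in $\RR^d$. Halfspaces have VC dimension $d+1$, so there are at most $n^{2(d+1)}$ such graphs. Hence at most $2^{nd}n^{2(d+1)}$ graphs have $\dw(G)\le d$. For $d\le(1/2-\varepsilon)n$, this is $o(2^{\binom n2})$.
\end{proof}

\paragraph{Some remarks.}
Only the $n-1$ coordinates $1_{S_v}$ depend on the graph. The weights span an exponentially large range, and Theorem~\ref{thm:hard} shows that they cannot all be made equal.

\section{Realizing a Graph without Weights}\label{sec:unweighted}

We build a matrix $X\in\{\pm1\}^{n\times d}$ with $XX^T=dI+4A$, where $A$ is the adjacency matrix of $G$. Its rows are $x_1,\dots,x_n$, and $X_T$ is the submatrix formed by a set $T$ of columns.

Fix a constant $\varepsilon\in(0,1/2)$ so small that $r/\log(er)\ge1120\log(400er)$ for all $r\ge1/(2\varepsilon^2)$. Let $C$ be large in terms of $\varepsilon$, let $n$ be large in terms of $C$, and put $d:=4\lceil Cn\log n\rceil$.

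\begin{definition}[Good matrix]
A matrix $X\in\{\pm1\}^{k\times d}$ with $1\le k\le n$ is \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] The off-diagonal entries of $XX^T$ lie in $\{0,4\}$.
\item[(G2)] $\|X_T\|^2\le80\,(n+m\log(ed/m))$ for every set $T$ of $m\ge1$ columns.
\item[(G3)] $\frac1d\sum_j\cos(2(X^T\xi)_j)\le\prod_u\cos(2\xi_u)+\varepsilon^2/2$ for every $\xi\in\RR^k$.
\end{itemize}
\end{definition}

\begin{algorithm}[h]
\caption{RealizeUnweighted$(G)$}\label{alg:unweighted}
\begin{algorithmic}
\State Draw $x_1$ uniformly from $\{\pm1\}^d$
\For{$k=1,\dots,n-1$}
\If{the first $k$ rows form a good matrix}
\State Draw $x_{k+1}$ uniformly among the $y\in\{\pm1\}^d$ with $\ip{x_u}{y}=4A_{u,k+1}$ for all $u\le k$
\Else
\State Draw $x_{k+1}$ uniformly from $\{\pm1\}^d$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Step One: Adding a Row}

The next lemma shows that the algorithm is well defined. It is proved in Appendix~\ref{app:row}.

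\begin{lemma}[One more row]\label{lem:row}
Let $X$ be a good $k\times d$ matrix and let $b\in\{0,4\}^k$. Then $Xy=b$ has a solution in $\{\pm1\}^d$. A uniformly random solution satisfies
\begin{equation}\label{eq:mgf}
\E e^{\ip\lambda y}\le2e^{\|\lambda\|^2}\qquad\text{for all }\lambda\in\RR^d\,.
\end{equation}
\end{lemma}

A uniform vector in $\{\pm1\}^d$ also satisfies (\ref{eq:mgf}). So every row drawn by the algorithm satisfies (\ref{eq:mgf}), conditionally on the earlier rows. Suppose that $\lambda_k$ is determined by $x_1,\dots,x_{k-1}$, and that $\|\lambda_k\|^2\le a_k$ for constants $a_k$ with $\sum_k a_k\le a$. The Chernoff argument then gives, for $z>0$,
\begin{equation}\label{eq:chernoff}
\Pr\Bigl[\sum_k\ip{\lambda_k}{x_k}\ge z\Bigr]\le2^ne^{-z^2/4a}\,.
\end{equation}

\subsection{Step Two: Staying Pseudorandom}

\begin{lemma}\label{lem:stay}
The output of Algorithm~\ref{alg:unweighted} satisfies (G2) and (G3) with probability at least $1/2$.
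\end{lemma}

\begin{proof}
Fix $T$ with $|T|=m$. Take $1/4$-nets of the unit spheres of $\RR^n$ and $\RR^T$, of sizes at most $9^n$ and $9^m$. The norm $\|X_T\|$ is at most twice the maximum of the bilinear form over the nets. Hence (\ref{eq:chernoff}) gives $\Pr[\|X_T\|\ge2z]\le18^n9^me^{-z^2/4}$. Take $z^2=20(n+m\log(ed/m))$ and sum over $T$, using $\binom dm\le(ed/m)^m$. The probability that (G2) fails is at most $(18/e^5)^n\sum_{m\ge1}(9/e^4)^m<1/4$.

Now fix $\xi\in\RR^n$. Put $\phi^{(k)}:=\sum_{u\le k}\xi_ux_u$ and $R_k:=\sum_j\cos2\phi^{(k)}_j$. Write $c_k:=\cos2\xi_k$ and $s_k:=\sin2\xi_k$. Since the entries of $x_k$ are $\pm1$,
\[
R_k=c_kR_{k-1}-s_k\ip{x_k}{\sin2\phi^{(k-1)}}\,,
\]
where the sine acts coordinatewise. It follows that
\[
R_n-d\prod_kc_k=\sum_k\ip{\lambda_k}{x_k}\,,\qquad\lambda_k:=-s_k\Bigl(\prod_{l>k}c_l\Bigr)\sin2\phi^{(k-1)}\,.
\]
The sum $\sum_ks_k^2\prod_{l>k}c_l^2$ telescopes to $1-\prod_kc_k^2\le1$. So (\ref{eq:chernoff}) applies with $a=d$, and the left side exceeds $\varepsilon^2d/4$ with probability at most $2^ne^{-\varepsilon^4d/64}$.

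Both sides of (G3) are $\pi$-periodic in each coordinate and $2$-Lipschitz in the $\ell_1$ norm. It is therefore enough to control a grid of mesh $\varepsilon^2/(16n)$, which has $e^{O(n\log n)}$ points. For large $C$, the total failure probability is below $1/4$.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Realizing a graph without weights]\label{thm:unweighted}
For every graph on $n\ge2$ vertices, with adjacency matrix $A$, there are $d=O(n\log n)$ and $X\in\{\pm1\}^{n\times d}$ such that $XX^T=dI+4A$. In particular, $\dz(G)=O(n\log n)$.
\end{theorem}

\begin{proof}
By adding isolated vertices, we may assume that $n$ is large. Take an output that satisfies (G2) and (G3). These properties pass to the first $k$ rows; for (G3), set the remaining coordinates of $\xi$ to zero. By induction on $k$, the first $k$ rows are good and have the prescribed inner products. The Hamming distance between $x_u$ and $x_v$ is $(d-\ip{x_u}{x_v})/2=d/2-2A_{u,v}$.
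\end{proof}

This is an existence proof: we do not know how to run the sampling step efficiently.

\section{Hard Instances for Zero-One Weights}\label{sec:hard}

Let $n=2k$ with $k$ even. Split $V$ into halves $U_1$ and $U_2$, and fix a copy of $K_{k/2,k/2}$ on each half. Let $\mathcal G_n$ be the set of $2^{k^2}$ graphs obtained by adding arbitrary edges between $U_1$ and $U_2$.

\begin{theorem}[Hard instances]\label{thm:hard}
There is a constant $c>0$ such that, as $n\to\infty$ through multiples of $4$, only an $o(1)$ fraction of the graphs in $\mathcal G_n$ have a ternary representation in dimension at most $cn\sqrt{\log n}$. Consequently, for all large $n$, some graph on $n$ vertices has both $\dz(G)$ and $\vartheta(G)$ equal to $\Omega(n\sqrt{\log n})$.
\end{theorem}

The proof uses three ingredients. The first says that all inner products within a half are nearly equal.

\begin{claim}[Rigidity]\label{claim:rigid}
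In a ternary representation of $G\in\mathcal G_n$ in dimension $d$, each half $U$ satisfies
\[
\sum_{u,v\in U,\ u\ne v}|\ip{x_u}{x_v}-t|\le2kd\,,
\]
where the sum is over ordered pairs.
\end{claim}

\begin{proof}
Since $G$ has both edges and non-edges, $|t|\le d$. Let $\sigma_u=\pm1$ indicate the side of $u$ in the complete bipartite graph. For $u\ne v$ we have $\sigma_u\sigma_v(\ip{x_u}{x_v}-t)=-|\ip{x_u}{x_v}-t|$. Also $\sum_{u\ne v}\sigma_u\sigma_v=-k$. Hence
\[
0\le\Bigl\|\sum_{u\in U}\sigma_ux_u\Bigr\|^2\le kd-kt-\sum_{u\ne v}|\ip{x_u}{x_v}-t|\,.\qedhere
\]
\end{proof}

The other two ingredients are proved in Appendix~\ref{app:hard}. From now on, $\gamma:=1/2000$, $K:=d^\gamma$, and $d$ is large. Lemma~\ref{lem:rank} is a robust form of Odlyzko's bound on the number of sign vectors in a subspace (see \cite{FJZ18}).

\begin{lemma}[Entropy forces rank]\label{lem:rank}
There is a constant $c_1>0$ with the following property. If $x\in\{0,\pm1\}^d$ is random and $H(x)\ge d^{1-\gamma}$, then $\Sigma_x$ has at least $c_1H(x)$ eigenvalues of size at least $d^{-16\gamma}$.
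\end{lemma}

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $x,y\in\{0,\pm1\}^d$ be independent and $K$-regular, with $\tr(\Sigma_x\Sigma_y)\ge d^{1-35\gamma}$. Then for every $t$,
\[
\Pr\bigl[\,|\ip xy-t|\le2d^{1/4}\,\bigr]\le d^{-2\gamma}\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $d:=\lfloor cn\sqrt{\log n}\rfloor$, and take $n$ large, so that $d\ge n$. We may pad any representation with zero coordinates to reach dimension $d$, and we may take its threshold to be an integer in $[-d,d]$. So it suffices to show that each fixed $t$ serves fewer than $2^{k^2/2}$ graphs of $\mathcal G_n$. Suppose otherwise. Choose one representation for each graph served by $t$, and let $\mathcal X$ be the resulting set of $n\times d$ matrices.

\emph{Choosing a distribution.} Put $C_1:=160/(c_1\gamma)$ and $\alpha:=C_1d/(n\log d)$. For a random $X\in\mathcal X$ with rows $x_u$, let $y_u:=x_u+\sqrt Kg_u$, where the $g_u$ are independent standard Gaussian vectors. Choose the law of $X$ to maximize
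\[
\Phi:=H(X)-\alpha\sum_uH(x_u)-2\sum_uI(x_u;y_u)\,.
\]
The maximum exists because $\Phi$ is continuous on a simplex. For any law, $H(x_u)\le d\log3$, and the capacity of the Gaussian channel gives $I(x_u;y_u)\le d/(2K)$. Comparing with the uniform law, we get
\begin{equation}\label{eq:large}
H(X)\ \ge\ \frac{k^2\log2}{2}-\frac{C_1d^2\log3}{\log d}-\frac{nd}{K}\ \ge\ \frac{k^2}{4}\,,
\end{equation}
provided that $c$ is small enough.

Let $W$ be finite-valued and jointly distributed with $X$, with $(X,W)$ independent of the $g_u$. Each conditional law of $X$ given $W$ is a competitor, so conditioning cannot increase the average of $\Phi$. Since $I(x_u;y_u)-I(x_u;y_u\mid W)=I(W;y_u)$, this says that
\[
\alpha\sum_uI(W;x_u)+2\sum_uI(W;y_u)\le I(W;X)\,.
\]
If $W$ is generated from $x_u$ alone, then $I(W;X)=I(W;x_u)$. Hence every row is $K$-regular. Taking $W=x_v$ instead gives
\begin{equation}\label{eq:share}
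\sum_uI(x_u;x_v)\le H(x_v)/\alpha\qquad\text{for every }v\,.
\end{equation}

\emph{Few rows have large entropy.} Call $u$ \emph{free} if $H(x_u)\ge d^{1-\gamma}$. Let $F$ be the set of free vertices in one half. We claim that $|F|\le k/10$. Suppose not.

For $u\in F$, let $\Pi_u$ be the spectral projection of $\Sigma_{x_u}$ onto its eigenvalues of size at least $d^{-16\gamma}$. By Lemma~\ref{lem:rank}, its rank satisfies $r_u\ge c_1H(x_u)$. The matrix $\sum_{u\in F}\Pi_u/r_u$ has trace $|F|$, so by Cauchy--Schwarz,
\[
\sum_{u,v\in F}\frac{\tr(\Pi_u\Pi_v)}{r_ur_v}\ge\frac{|F|^2}{d}\,.
\]
Call $(u,v)$ \emph{overlapping} if its term is at least $1/(2d)$. Each term is at most $1/r_v$. Hence the sum of $1/r_v$ over overlapping pairs is at least $|F|^2/(2d)$.

Call $(u,v)$ \emph{tight} if $u\ne v$ and $\E|\ip{x_u}{x_v}-t|\le d^{1/4}$. By Claim~\ref{claim:rigid}, at most $3kd^{3/4}$ pairs in the half are not tight. They contribute $O(kd^{\gamma-1/4})=o(|F|^2/d)$ to the sum. Therefore
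\begin{equation}\label{eq:pairs}
\sum_{(u,v)\text{ tight and overlapping}}\frac1{r_v}\ge\frac{|F|^2}{4d}\,.
\end{equation}
Consider a tight, overlapping pair. It satisfies
\[
\tr(\Sigma_{x_u}\Sigma_{x_v})\ge d^{-32\gamma}\,\frac{r_ur_v}{2d}\ge d^{1-35\gamma}\,.
\]
The event $|\ip{x_u}{x_v}-t|\le2d^{1/4}$ has probability at least $1/2$ under the joint law, by Markov's inequality. It has probability at most $d^{-2\gamma}$ under the product of the marginals, by Lemma~\ref{lem:anti}. Data processing gives
\[
I(x_u;x_v)\ge\gamma\log d-\log2\ge\tfrac\gamma2\log d\,.
\]
Combining this with (\ref{eq:share}) and (\ref{eq:pairs}),
\[
\frac{|F|^2}{4d}\cdot\frac\gamma2\log d\ \le\ \sum_{v\in F}\frac{H(x_v)}{\alpha r_v}\ \le\ \frac{|F|}{c_1\alpha}\,.
\]
Thus $|F|\le8n/(c_1\gamma C_1)=k/10$, which proves the claim.

\emph{The contradiction.} The matrix $X$ is determined by its graph. The graph, in turn, is determined by the rows that are not free, together with one bit for each pair in $U_1\times U_2$ that contains a free vertex. There are at most $k^2/5$ such pairs. So
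\[
H(X)\le nd^{1-\gamma}+\tfrac15k^2\log2<k^2/5\,,
\]
contradicting (\ref{eq:large}). For $n$ not divisible by $4$, add isolated vertices.
\end{proof}

\section{Conclusions}

When the embedding may depend on the graph, the worst-case dimension is $\Theta(n)$ with arbitrary non-negative weights. With zero-one weights it lies between $\Omega(n\sqrt{\log n})$ and $O(n\log n)$.

\paragraph{Future work.}
We expect $n\log n$ to be the true order for zero-one weights. Our argument loses because a few rows could, in principle, encode the whole graph. It would also be useful to make Theorem~\ref{thm:unweighted} efficient, and to learn how large the weights must be for a linear dimension to suffice.

\appendix

\section{Omitted Proofs for Realizing Graphs without Weights}\label{app:row}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
For $\xi\in\RR^k$ write $\phi:=X^T\xi$. By (G1), $\|XX^T-dI\|\le4n\le d/10$.

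\emph{Fourier inversion.} Consider the lattice
\[
\Gamma:=\Bigl\{\ell\in(\tfrac\pi2\ZZ)^k:\sum_u\ell_u\in\pi\ZZ\Bigr\}\,.
\]
For $\ell\in\Gamma$ we have $X^T\ell\in(\pi\ZZ)^d$. For $y\in\{\pm1\}^d$ we have $y-x_1\in(2\ZZ)^d$, and (G1) gives $Xx_1-b\in(4\ZZ)^k$. Hence
\[
\ip\ell{Xy-b}=\ip{X^T\ell}{y-x_1}+\ip\ell{Xx_1-b}\in2\pi\ZZ\,.
\]
So $\xi\mapsto e^{i\ip\xi{Xy-b}}$ is a character of $\RR^k/\Gamma$, and it is trivial exactly when $Xy=b$. Let $\Omega$ be the Voronoi cell of $\Gamma$. It has volume $2(\pi/2)^k$ and contains the ball of radius $\pi/\sqrt8$. For $y$ uniform in $\{\pm1\}^d$,
\begin{equation}\label{eq:inversion}
J(\lambda):=|\Omega|\,\E\bigl[e^{\ip\lambda y}1_{Xy=b}\bigr]=\int_\Omega e^{-i\ip\xi b}\prod_j\cosh(\lambda_j+i\phi_j)\,d\xi\,.
\end{equation}

For $|s|\le\pi/4$, put $\psi(s)=\psi^*(s)=\cos s$. For other $s$, put $\psi(s)=0$ and $\psi^*(s)=e^{-(\sin^2s)/2}$. The identity $|\cosh(a+is)|^2=\cosh^2a\,(\cos^2s+\tanh^2a\,\sin^2s)$ gives
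\[
|\cosh(a+is)|\le e^{a^2}\psi^*(s)\,,\qquad\psi^*(s)\le e^{-(\sin^2s)/2}\,.
\]
Let $\mathcal R:=\{\xi:\|\phi\|_\infty\le\pi/4\}$. On $\mathcal R$ we have $0.9\|\xi\|^2\le\pi^2/16$, so $\mathcal R\subseteq\Omega$. Put $Z:=\int_{\mathcal R}\prod_j\cos\phi_j$. Restricting to the cube $\|\xi\|_\infty\le1/(kd)$ shows that $Z\ge d^{-2k}$. We shall prove
\begin{equation}\label{eq:minor}
\int_{\Omega\setminus\mathcal R}\prod_j\psi^*(\phi_j)\,d\xi\le Z/50\,.
\end{equation}

\emph{The part with $\|\xi\|>\varepsilon$.} Write $\xi=\ell+\rho$, where $\ell\in(\frac\pi2\ZZ)^k$ and $\|\rho\|_\infty\le\pi/4$. If $\ell\notin\Gamma$, then $\prod_u\cos2\xi_u\le0$. If $\ell\in\Gamma$, then $\|\rho\|\ge\|\xi\|>\varepsilon$ because $\xi\in\Omega$, and so $\prod_u\cos2\xi_u\le e^{-2\|\rho\|^2}\le1-\varepsilon^2$. In both cases (G3) gives $\sum_j\sin^2\phi_j\ge\varepsilon^2d/4$. This part contributes at most $2(\pi/2)^ke^{-\varepsilon^2d/8}$, which is below $Z/200$ when $C$ is large.

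\emph{The part with $\|\xi\|\le\varepsilon$.} Here the set $T:=\{j:|\phi_j|>\pi/4\}$ has size $1\le m\le2\varepsilon^2d$, since $\|\phi\|^2\le1.1\varepsilon^2d$. For every set $T$ of such a size, (G2) and the choice of constants give
\begin{equation}\label{eq:restricted}
\frac{d}{\|X_T\|^2}\ \ge\ \frac1{160}\min\Bigl\{\frac dn,\ \frac{d/m}{\log(ed/m)}\Bigr\}\ \ge\ 7\log\frac{400ed}{m}\,.
\end{equation}
In particular, $X_{T^c}X_{T^c}^T\succeq(d/2)I$.

For $|T|\le2\varepsilon^2d$, including $T=\emptyset$, let $Z_T:=\int_{\RR^k}\prod_{j\notin T}\psi(\phi_j)$, and let $\nu_T$ be the corresponding probability measure. Since $(-\log\cos)''\ge1$, Fact~\ref{fact:bl} applies to $\nu_T$ with $\kappa=d/2$. We have $\psi(s)\ge1-2s^2$, so for $j\in T$,
\[
Z_{T\setminus\{j\}}/Z_T=\E_{\nu_T}\psi(\phi_j)\ge1-4k/d\ge1/2\,.
\]
Hence $Z_T\le2^mZ$. If $|\phi_j|>\pi/4$ for all $j\in T$, then $\ip\xi{X_T\sigma}>\pi m/4$ for some $\sigma\in\{\pm1\}^T$. Since $\|X_T\sigma\|^2\le m\|X_T\|^2$, Fact~\ref{fact:bl} and (\ref{eq:restricted}) bound the $\nu_T$-probability of this event by
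\[
2^m\exp\Bigl(-\frac{md}{7\|X_T\|^2}\Bigr)\le2^m\Bigl(\frac{400ed}{m}\Bigr)^{-m}\,.
\]
Summing over $T$, this part contributes at most $Z\sum_{m\ge1}100^{-m}=Z/99$. This proves (\ref{eq:minor}).

\emph{Conclusion.} Fact~\ref{fact:bl} gives $\E_{\nu_\emptyset}\cos\ip\xi b\ge1-\|b\|^2/d\ge0.9$. So (\ref{eq:inversion}) and (\ref{eq:minor}) give $J(0)\ge0.88Z>0$, and a solution exists. They also give $J(\lambda)\le1.02Ze^{\|\lambda\|^2}$. The expectation in (\ref{eq:mgf}) equals $J(\lambda)/J(0)$.
\end{proof}

\section{Omitted Proofs for Hard Instances}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $r$ be the number of eigenvalues in question, and put $L:=d^{8\gamma}$. Write $x(j)$ for the $j$th coordinate of $x$, and let $v_j:=\E\Var(x(j)\mid x(1),\dots,x(j-1))$.

The vector $\sqrt Lx+g$ has covariance $I+L\Sigma_x$. The determinant of this matrix is the product of the mean squared errors in predicting each coordinate affinely from the earlier ones. The $j$th error is at least $1+Lv_j$. All eigenvalues of $\Sigma_x$ are at most $d$, so
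\[
\sum_j\log(1+Lv_j)\le\log\det(I+L\Sigma_x)\le2r\log d+d^{1-8\gamma}\,.
\]
Hence only $O(r+d^{1-8\gamma})$ indices have $v_j\ge d^{-4\gamma}$.

A variable in $\{0,\pm1\}$ with variance $v$ differs from the integer nearest to its mean with probability at most $4v$. Its entropy is therefore $O(\sqrt v)$. By the chain rule and Jensen's inequality,
\[
H(x)=O\Bigl(\sum_j\sqrt{v_j}\Bigr)=O(r+d^{1-2\gamma})\,.
\]
If $H(x)\ge d^{1-\gamma}$, the last term is negligible.
\end{proof}

We prepare for Lemma~\ref{lem:anti} with two propositions. For a random vector $x$, write
\[
\Lambda(h):=\log\E e^{\ip h{x-\E x}}=\sum_{m\ge2}\frac{\ip{\kappa_m}{h^{\otimes m}}}{m!}
\]
for $h$ near zero. The symmetric tensors $\kappa_m$ are the cumulants of $x$.

\begin{proposition}[Regularity implies concentration]\label{prop:conc}
Let $x$ be $K$-regular, and let $\bar x:=x+\sqrt Kg$.
\begin{itemize}
\item[(a)] $\Lambda(h)\le K\|h\|^2/2$ for all $h$. In particular, $\Sigma_x\preceq KI$.
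\item[(b)] $\Var p(\bar x)\le2K\,\E\|\nabla p(\bar x)\|^2$ for every polynomial $p$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mu$ be the law of $x$, and let $\nu$ be any law on its support. Bars denote convolution with the law of $\sqrt Kg$. For small $\eta>0$, let $W\in\{0,1\}$ equal $1$ with probability $\eta\,\nu(x)/\mu(x)$. Then
\[
I(W;x)=\eta\,\mathrm{KL}(\nu\|\mu)+O(\eta^2)\,,\qquad I(W;\bar x)\ge\eta\,\mathrm{KL}(\bar\nu\|\bar\mu)\,.
\]
Letting $\eta\to0$ in Definition~\ref{def:regular} gives $2\,\mathrm{KL}(\bar\nu\|\bar\mu)\le\mathrm{KL}(\nu\|\mu)$.

Let $p$ be bounded or linear, and put $\tilde p(x):=\E_gp(x+\sqrt Kg)$. The variational formula for relative entropy gives $\mathrm{KL}(\bar\nu\|\bar\mu)\ge\E_\nu\tilde p-\log\E e^{p(\bar x)}$. Maximizing $2\E_\nu\tilde p-\mathrm{KL}(\nu\|\mu)$ over $\nu$, we obtain
\begin{equation}\label{eq:hyper}
\log\E e^{2\tilde p(x)}\le2\log\E e^{p(\bar x)}\,.
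\end{equation}
For linear $p$ this reads $\Lambda(2h)\le2\Lambda(h)+K\|h\|^2$. Iterating gives $\Lambda(h)\le2^j\Lambda(2^{-j}h)+K\|h\|^2/2$, and (a) follows as $j\to\infty$.

For bounded $p$, apply (\ref{eq:hyper}) to $\eta p$ and compare the terms of order $\eta^2$. This gives $\Var\tilde p(x)\le\frac12\Var p(\bar x)$. The inequality extends to polynomials by approximation in $L^2$. By the Gaussian Poincar\'e inequality,
\[
\Var p(\bar x)=\Var\tilde p(x)+\E\Var(p(\bar x)\mid x)\le\tfrac12\Var p(\bar x)+K\,\E\|\nabla p(\bar x)\|^2\,.\qedhere
\]
\end{proof}

\begin{proposition}[Small cumulants]\label{prop:cumulant}
If $x\in\RR^d$ is $K$-regular, then $\|\kappa_m\|_F\le\sqrt d\,(2K)^{m/2}(m-1)!$ for all $m\ge3$.
\end{proposition}

\begin{proof}
The vectors $x$ and $\bar x$ have the same cumulants of order at least three. Define the Appell polynomials $A_m$, with values in symmetric tensors, by
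\[
\frac{e^{\ip hz}}{\E e^{\ip h{\bar x}}}=\sum_{m\ge0}\frac{\ip{A_m(z)}{h^{\otimes m}}}{m!}\,.
\]
Then $A_0=1$, and $\E A_m(\bar x)=0$ for $m\ge1$. Differentiating in $z_i$ shows that $\partial_i\ip{A_m}T=m\ip{A_{m-1}}{T(e_i,\cdot)}$ for every symmetric tensor $T$. By Proposition~\ref{prop:conc}(b) and induction on $m$,
\[
\E\ip{A_m(\bar x)}T^2\le(2K)^m\,m!^2\,\|T\|_F^2\,.
\]
Now put $z=\bar x$ in the defining identity, multiply by $\bar x_i$, and take expectations. This gives $\kappa_{m+1}(e_i,\cdot)=\E[\bar x_iA_m(\bar x)]$ for $m\ge2$. Since $A_m(\bar x)$ is centered and $\Var\bar x_i\le2K$, Cauchy--Schwarz gives $\|\kappa_{m+1}(e_i,\cdot)\|_F\le(2K)^{(m+1)/2}m!$. Sum the squares over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Put $\sigma^2:=\tr(\Sigma_x\Sigma_y)$ and $s_0:=d^{-1/2+20\gamma}$, and let $|s|\le s_0$. Let $z:=x-x'$, where $x'$ is an independent copy of $x$. By Cauchy--Schwarz,
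\begin{equation}\label{eq:cs}
|\E e^{is\ip xy}|^2\le\E_y|\E_xe^{is\ip xy}|^2\le\E_z|\E_ye^{is\ip zy}|\,.
\end{equation}

\emph{Expanding around a Gaussian.} Expand the entire function
\[
e^{-h^T\Sigma_yh/2}\,\E e^{\ip h{y-\E y}}=1+\sum_{m\ge3}Q_m(h)
\]
into homogeneous polynomials $Q_m$ of degree $m$. Near zero, this function is the exponential of the terms of degree at least three in the cumulant series of $y$.

Identify a homogeneous polynomial with its symmetric tensor. The Frobenius norm is then submultiplicative, because symmetrization is an orthogonal projection. Put $R:=\sqrt{8K}\,d^{1/6}$. Proposition~\ref{prop:cumulant}, applied to $y$, gives
\[
\sum_{m\ge3}\frac{\|\kappa_m\|_F}{m!\,R^m}\le\sum_{m\ge3}2^{-m}\le1\,,\qquad\text{and hence}\qquad\|Q_m\|_F\le eR^m\,.
\]

Let $z'$ be an independent copy of $z$. By Proposition~\ref{prop:conc}(a) and $\|z'\|^2\le4d$, the variable $\ip z{z'}$ is sub-Gaussian with variance proxy $8Kd$. So $\E\ip z{z'}^{2m}\le2(16Kdm)^m$. Moreover,
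\[
\E Q_m(z)^2\le\|Q_m\|_F^2\,\|\E z^{\otimes2m}\|_F=\|Q_m\|_F^2\,\bigl(\E\ip z{z'}^{2m}\bigr)^{1/2}\,.
\]
For $3\le m\le d^{1/4}$, it follows that
\[
\E|Q_m(sz)|\le2e\,\bigl(s_0R\,(16Kdm)^{1/4}\bigr)^m\le2e\,\bigl(6\,d^{21\gamma-1/48}\bigr)^m\le2e\,d^{-m/100}\,.
\]

For larger $m$ we use Cauchy's estimate. Let $h$ be real and $\zeta$ complex. By Proposition~\ref{prop:conc}(a), the entire function has modulus at most $e^{K|\zeta|^2\|h\|^2/2}$ at $\zeta h$. Take $|\zeta|=2$ and $h=sz$, and note that $\|sz\|\le2d^{20\gamma}$. This gives $|Q_m(sz)|\le2^{-m}\exp(8d^{41\gamma})$, whose sum over $m>d^{1/4}$ is $O(1/d)$.

Evaluating the expansion at $h=isz$ and using (\ref{eq:cs}), we conclude that
\begin{equation}\label{eq:gauss}
|\E e^{is\ip xy}|^2\le\E e^{-s^2z^T\Sigma_yz/2}+O(d^{-3/100})\,.
\end{equation}

\emph{The quadratic form.} The variable $z^T\Sigma_yz$ has mean $2\sigma^2$. Let $\bar z:=z+\sqrt K(g-g')$, where $g,g'$ are independent standard Gaussian vectors. Then $\bar z$ is the difference of two independent copies of $\bar x$. By tensorization, it satisfies the inequality of Proposition~\ref{prop:conc}(b) with $4K$ in place of $2K$. Also, $\E[\bar z^T\Sigma_y\bar z\mid z]$ differs from $z^T\Sigma_yz$ by a constant. Therefore
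\[
\Var(z^T\Sigma_yz)\le16K\,\E\|\Sigma_y\bar z\|^2\le64K^4d\,.
\]
By Chebyshev's inequality, $\Pr[z^T\Sigma_yz\le\sigma^2]\le64d^{-1+74\gamma}$. So (\ref{eq:gauss}) yields
\[
|\E e^{is\ip xy}|\le e^{-s^2\sigma^2/4}+O(d^{-3/200})\qquad\text{for }|s|\le s_0\,.
\]
Finally, $1/s_0\ge2d^{1/4}$ and $s_0\sigma\ge d^{5\gamma/2}$. Fact~\ref{fact:esseen} bounds the probability in the lemma by $O(d^{-5\gamma/2}+d^{-3/200})$, which is at most $d^{-2\gamma}$ for large $d$.
\end{proof}

\end{document}
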